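\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[left=90pt,right=90pt,top=100pt,bottom=100pt]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\newcommand{\Cp}{\overline{\mathbb{C}}_{+}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\grob}{\gamma_{\mathrm{rob}}}
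\newcommand{\gdec}{\gamma_{\mathrm{dec}}}

\title{A robust strong H-infinity characterisation of optimal linear decentralised control for large random networks of identical time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalable way to control $N$ identical, symmetrically coupled time-delay systems is to treat the eigenvalues of the coupling matrix as an uncertain parameter, to minimise the robust strong H-infinity norm of one subsystem, and to install the resulting controller at every node. This paper proves that the method is asymptotically optimal among finite-dimensional linear time-invariant controllers. We assume the usual rank conditions of H-infinity control, no feed-through from control to measurement, uniformly random eigenvectors, and eigenvalues that fill the uncertainty set. Then the optimal decentralised performance of the network converges almost surely to the optimal robust performance of the subsystem, even if each node receives its own controller, of any order, tuned to the coupling matrix. The limit is unchanged if the controller may be any interconnection of $o(N^2/\log N)$ scalar filters, and this number is sharp up to the logarithm. A minimax theorem follows: in the worst case over all symmetric coupling matrices with spectrum in the set (weights of both signs are allowed), identical local controllers are optimal among decentralised ones. We give error bounds, show that the conclusion can fail on a ring, and determine the exact asymptotic delay margin for decentralised control of randomly coupled integrators.
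\end{abstract}

\section{Introduction}
\label{sec:introduction}

The networks in this paper are built from a linear system with discrete delays and a real parameter $\lambda$:
\begin{equation}
\label{eq:system}
\left\{
\begin{aligned}
\dot x(t)&=\textstyle\sum_{\ell=0}^{L}\big(A_\ell(\lambda)\,x(t-\tau_\ell)+B_{1,\ell}(\lambda)\,w(t-\tau_\ell)+B_{2,\ell}(\lambda)\,u(t-\tau_\ell)\big)\\
z(t)&=\textstyle\sum_{\ell=0}^{L}\big(C_{1,\ell}(\lambda)\,x(t-\tau_\ell)+D_{11,\ell}(\lambda)\,w(t-\tau_\ell)+D_{12,\ell}(\lambda)\,u(t-\tau_\ell)\big)\\
y(t)&=\textstyle\sum_{\ell=0}^{L}\big(C_{2,\ell}(\lambda)\,x(t-\tau_\ell)+D_{21,\ell}(\lambda)\,w(t-\tau_\ell)\big).
\end{aligned}\right.
\end{equation}
Here $x\in\mathbb{R}^n$ is the state, $u\in\mathbb{R}^{n_u}$ the control, $y\in\mathbb{R}^{n_y}$ the measurement, $w$ the disturbance and $z$ the performance output. The delays are $\tau_0=0$ and $\tau_1,\dots,\tau_L>0$. Every coefficient is real and affine in $\lambda$, for instance $A_\ell(\lambda)=A_\ell^0+\lambda A_\ell^1$.

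The \emph{network} with real symmetric coupling matrix $P\in\mathbb{R}^{N\times N}$ is obtained by replacing $A_\ell(\lambda)$ with $I_N\otimes A_\ell^0+P\otimes A_\ell^1$, and likewise for the other coefficients. Write
\begin{equation}
\label{eq:P}
P=U\diag(\lambda_1,\dots,\lambda_N)U^T,\qquad U\in O(N).
\end{equation}
Applying $U^T\otimes I$ to all signals splits the network into $N$ copies of \eqref{eq:system} with $\lambda=\lambda_1,\dots,\lambda_N$. We call these copies the \emph{modes}.

A \emph{controller} is a proper real-rational transfer matrix from $y$ to $u$. It is stabilising if the closed loop with its minimal realisation is exponentially stable. Its performance is the strong $\Hinf$-norm $|||T|||_{\Hinf}$ of the closed-loop transfer function $T$ from $w$ to $z$. This is the upper limit of the $\Hinf$-norm as the delays approach their nominal values \cite{Gumussoy2011}. It equals the ordinary $\Hinf$-norm when the feed-through terms contain no delays.

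Let the eigenvalues of $P$ lie in a compact set $\Lambda\subset\mathbb{R}$, typically an interval. Appeltans and Michiels \cite{Appeltans2019} introduced the robust strong $\Hinf$-norm and proposed to use it for network design, with $\lambda\in\Lambda$ as the uncertainty. This was carried out in \cite{Appeltans2020}. The best value that the approach can deliver is
\begin{equation}
\label{eq:grob}
\grob:=\inf_{K}\ \max_{\lambda\in\Lambda}\ |||T(\cdot;\lambda,K)|||_{\Hinf},
\end{equation}
where $K$ ranges over the controllers that stabilise \eqref{eq:system} for all $\lambda\in\Lambda$, and $\inf\emptyset=\infty$. A copy of $K$ at each node preserves the splitting into modes. Therefore
\begin{equation}
\label{eq:trivial}
\gdec(P)\le\grob,
\end{equation}
where $\gdec(P)$ is the infimum of the strong $\Hinf$-norm of the network over all stabilising controllers $\diag(K_1,\dots,K_N)$.

The question is how much is lost in \eqref{eq:trivial}. Problem \eqref{eq:grob} ignores the eigenvectors of $P$ and forces all local controllers to be equal. The next example shows that the loss can be infinite, even if all nodes have the same position in the network.

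\begin{example}
\label{ex:ring}
Let $\Lambda=[-1,1]$ and
\[
g_0(s)=\frac{90(4s+1)}{(s+4)^2},\qquad g_1(s)=-\frac{90(s+4)}{(4s+1)^2}.
\]
Take a joint realisation $g_i(s)=r_i(sI-A^0)^{-1}b$ with $A^0$ Hurwitz, and consider
\[
\dot x=A^0x+\lambda b\,(r_0x+u)+w_1,\qquad y=(r_1-r_0)x+w_2,\qquad z=(x,u).
\]
Let $P$ be half the adjacency matrix of a ring of even length. Use $u_i=0$ at the even nodes and $u_i=y_i$ at the odd nodes. A singular value decomposition of the block of $P$ that joins the two groups splits the closed loop into pairs with coupling $\lambda\in[0,1]$. Each pair is stable, because
\[
1-\lambda^2g_0g_1=\frac{(s+4)(4s+1)+8100\lambda^2}{(s+4)(4s+1)}.
\]
By compactness of $[0,1]$, $\gdec(P)$ is bounded independently of $N$.

In contrast, $\grob=\infty$. Suppose that $K$ is stabilising for all $\lambda\in\Lambda$. The case $\lambda=0$ shows that $K$ is stable. On the right half-plane $g=g_0+(g_1-g_0)K$ takes no real value of modulus at least one. Hence $f=\big((1+g)/(1-g)\big)^{1/2}$ maps this half-plane into itself, and the Schwarz--Pick lemma, applied to $s$ and $\bar s$, gives $|\arg f(s)|\le|\arg s|$. At $s_0=(1+15\sqrt3\jmath)/26$ we have $g_0(s_0)=g_1(s_0)=15+9\sqrt3\jmath$. So, whatever $K$ is,
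\[
\arg f(s_0)=\frac{\pi}{2}-\frac12\arctan\frac{18\sqrt3}{467}>\frac\pi2-\frac1{26}>\arg s_0,
\]
which is a contradiction.
\end{example}

We will show that such networks are exceptional. Our lower bound also applies to controllers that communicate, so we need a measure for the size of a control architecture.

\begin{definition}
\label{def:links}
A controller for the network has \emph{at most $p$ links} if it is the transfer matrix of a signal-flow graph with at most $p$ edges. More precisely, it is the block of $(I-\Phi(s))^{-1}$ that maps $Nn_y$ input vertices to $Nn_u$ other vertices, where $\Phi$ is a square real-rational matrix with at most $p$ non-zero entries and $\det(I-\Phi)\not\equiv0$. The infimum of the strong $\Hinf$-norm over the stabilising controllers with at most $p$ links is denoted by $\gamma_p(P)$.
\end{definition}

The graph may have internal vertices and loops, the filters on its edges may have any order, and all of them may depend on $P$. A decentralised controller has at most $n_un_yN$ links, a controller acting on clusters of $d$ nodes at most $n_un_ydN$, and every controller at most $n_un_yN^2$. Thus $\gamma_p(P)\le\gdec(P)$ for $p\ge n_un_yN$.

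For $\zeta\in\mathbb{C}^L$ write $A=A_0(\lambda)+\sum_{\ell=1}^LA_\ell(\lambda)\zeta_\ell$, and define $B_1,B_2,C_1,\dots$ in the same way. We impose the usual rank conditions of $\Hinf$ control \cite{Zhou1996}.

\begin{assumption}
\label{asm:regular}
For all $\lambda\in\Lambda$ and $\omega\in\mathbb{R}$, with $\zeta_\ell=e^{-\jmath\omega\tau_\ell}$, the matrices
\[
\begin{bmatrix}A-\jmath\omega I&B_2\\C_1&D_{12}\end{bmatrix}\quad\text{and}\quad
\begin{bmatrix}A-\jmath\omega I&B_1\\C_2&D_{21}\end{bmatrix}
\]
have full column rank and full row rank, respectively. The same holds for $D_{12}$ and $D_{21}$, respectively, for all $\lambda\in\Lambda$ and all $\zeta$ in the torus $\mathbb{T}^L$.
\end{assumption}

The assumption holds whenever $z$ contains $x$ and $u$, and $w$ contains a separate additive disturbance for each state and each measurement.

Under Assumption~\ref{asm:regular} our main result is as follows (Theorem~\ref{thm:limit}). Let $U$ in \eqref{eq:P} be Haar distributed, and let the eigenvalues lie in $\Lambda$ and have a limiting distribution with support $\Lambda$. If $n_un_yN\le p=o(N^2/\log N)$, then
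\begin{equation}
\label{eq:informal}
\gamma_p(P)\longrightarrow\grob\qquad\text{almost surely as }N\to\infty.
\end{equation}
In particular, $\grob$ is the supremum of $\gdec(P)$ over all networks with spectrum in $\Lambda$. The optimal decentralised control problem is non-convex and grows with $N$, but its limit is a problem for one subsystem. The random coupling matrices in \eqref{eq:informal} are in general dense, with weights of both signs.

Earlier work on this question is mainly of two kinds. Decomposition methods \cite{Fax2004,Massioni2009,Dileep2018,Appeltans2020} construct identical local controllers and so give upper bounds such as \eqref{eq:trivial}. Proofs that an optimal controller inherits the symmetry of the plant \cite{Bamieh2002,Cogill2008} rely on convexity. Convexity is available for centralised and for quadratically invariant structures \cite{Rotkowitz2006}, but in general not for a diagonal controller on a coupled plant. Apart from these, the fixed-mode criterion \cite{Wang1973} decides whether a given delay-free network has a stabilising decentralised controller, without bounding its performance. For platoons, non-identical controllers can improve the stability margin \cite{Barooah2009} but are subject to limitations of their own \cite{Middleton2010}. We know of no earlier lower bound that matches \eqref{eq:trivial}.

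The proof shows that, after averaging over nearby eigenvalues, all modes experience nearly the same effective controller. This is a form of the subordination phenomenon of free probability, due to Voiculescu \cite{Voiculescu1993} and Biane \cite{Biane1998}. Pastur and Vasilchuk \cite{Pastur2000} derived subordination from the invariance of the Haar measure. We follow their idea, combined with a change of variables of the kind used in \cite{Johansson1998}. Our matrices are not self-adjoint, and the controller is chosen after $U$ is known. We therefore need an estimate that holds for all controllers at once. It comes from weighing concentration at speed $N^2$ against a covering number, as is done for asymptotic freeness in \cite{Jekel2024}. The covering number is bounded by counting sign patterns \cite{Warren1968}. No result from free probability is needed.

Section~\ref{sec:responses} describes stabilising controllers through their closed-loop responses. Section~\ref{sec:relation} proves the main result, including an error bound. Section~\ref{sec:generalisations} contains generalisations, Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes.

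\section{Closed-loop responses}
\label{sec:responses}

Let $\Cp$ be the closed right half-plane together with $\infty$. Let $\cA$ consist of the matrix functions that are continuous on $\Cp$, analytic in its interior and real on the real axis. Its rational elements form the dense subset $\RH$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix, and its maximum over $\Cp$ for an element of $\cA$. We put $m=n+n_u+n_y$ and $\nu=n+n_y$.

\subsection{A single subsystem}

Let $\xi=(x,u,y)$, $\mu=1/(s+1)$ and $\zeta_\ell=e^{-s\tau_\ell}$. Multiply the Laplace transforms of the state and measurement equations from the left by $\left[\begin{smallmatrix}\mu I&0\\ \mu C_2&I\end{smallmatrix}\right]$. System \eqref{eq:system} becomes
\[
M_\lambda\xi=B_\lambda w,\qquad z=C_\lambda\xi+D_\lambda w,
\]
with $C_\lambda=\begin{bmatrix}C_1&D_{12}&0\end{bmatrix}$, $D_\lambda=D_{11}$ and
\[
M_\lambda=\begin{bmatrix}I&0&0\\0&0&I\end{bmatrix}-\mu\begin{bmatrix}I\\C_2\end{bmatrix}\begin{bmatrix}I+A&B_2&0\end{bmatrix},\qquad
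B_\lambda=\mu\begin{bmatrix}I\\C_2\end{bmatrix}B_1+\begin{bmatrix}0\\D_{21}\end{bmatrix}.
\]
These four matrices are polynomial in $(\mu,\zeta,\lambda)$. Hence they are bounded and Lipschitz in $\lambda\in\Lambda$, uniformly for $|\mu|\le1$ and $|\zeta_\ell|\le1$. As a function of $s$, the $\nu\times m$ matrix $M_\lambda$ belongs to $\cA$. After dividing $M_\lambda$ and $B_\lambda$ by a common constant, we may assume that $\|M_\lambda\|\le1$ for all $\lambda\in\Lambda$.

For a controller with right coprime factorisation $K=YX^{-1}$ over $\RH$, put
\begin{equation}
\label{eq:G}
G=\begin{bmatrix}I_n&0\\0&Y\\0&X\end{bmatrix},\qquad E=\begin{bmatrix}I_n\\0\\0\end{bmatrix},
\end{equation}
and call the range $\cK(s)$ of $G(s)$ the \emph{graph} of the controller. Two such factorisations differ by a unimodular factor \cite{Vidyasagar1985}, so the graph depends only on $K$. The next lemma is standard. Describing a controller by a right inverse of the plant equations is also the starting point of \cite{Wang2019}.

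\begin{lemma}
\label{lem:response}
The controller $K$ stabilises \eqref{eq:system} if and only if $M_\lambda G$ is invertible at every point of $\Cp$. In that case the \emph{response} $R=G(M_\lambda G)^{-1}$ belongs to $\cA$, and $R(s)$ is the unique right inverse of $M_\lambda(s)$ with range $\cK(s)$. Moreover,
\[
RM_\lambda E=E\qquad\text{and}\qquad T=D_\lambda+C_\lambda RB_\lambda.
\]
\end{lemma}

\begin{proof}
Let $(A_c,B_c,C_c,D_c)$ be a minimal realisation of $K$ and let $A_c+B_cF_c$ be Hurwitz. With $Z=(sI-A_c-B_cF_c)^{-1}B_c$ we may take $X=I+F_cZ$ and $Y=C_cZ+D_cX$. For $\Re s\ge0$, the solutions of $sx_c=A_cx_c+B_cy$ are $(x_c,y)=(Zv,Xv)$, where $v=y-F_cx_c$ is arbitrary. So $s$ is a characteristic root of the closed loop exactly when $M_\lambda(s)G(s)$ is singular. The closed loop is of retarded type, so it is exponentially stable exactly when there is no such root. At $\infty$ the product is invertible because $X(\infty)=I$. Finally, $RM_\lambda$ is the identity on $\cK(s)$, which gives the two formulas.
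\end{proof}

The strong $\Hinf$-norm is a maximum over the compact set
\[
\Gamma=\Big\{\Big(\tfrac1{1+\jmath\omega},e^{-\jmath\omega\tau_1},\dots,e^{-\jmath\omega\tau_L}\Big):\omega\in\mathbb{R}\Big\}\ \cup\ \big(\{0\}\times\mathbb{T}^L\big)
\]
of values of $(\mu,\zeta)$. On the second part of $\Gamma$, elements of $\cA$ are evaluated at $s=\infty$.

\begin{property}[{\cite[Proposition~4.3 and Theorem~4.5]{Gumussoy2011}}]
\label{prop:strong}
For a stabilising controller with response $R$,
\[
|||T|||_{\Hinf}=\max_{\Gamma}\|D_\lambda+C_\lambda RB_\lambda\|.
\]
\end{property}

The cited results apply because the closed loop is a delay differential algebraic system of index one with a triangular algebraic part. Its exponential stability is therefore insensitive to small delay changes.

\subsection{The network}

The network is itself a system of the form \eqref{eq:system}. Order its variables node by node, so that the graph $\cK(s)$ of a network controller is an $N\nu$-dimensional subspace of $\mathbb{C}^N\otimes\mathbb{C}^m$. In modal coordinates the plant is given by $\bM=\diag(M_{\lambda_1},\dots,M_{\lambda_N})$ and by analogous matrices $\mathbf B$, $\mathbf C$ and $\mathbf D$. The response $\bR(s)$ is the right inverse of $\bM(s)$ with range $(U^T\otimes I)\cK(s)$. We write $\mathbf E=I_N\otimes E$ and $\mathbf T=\mathbf D+\mathbf C\bR\mathbf B$.

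\begin{lemma}
\label{lem:bound}
Under Assumption~\ref{asm:regular} there is a constant $c_0\ge1$, depending only on \eqref{eq:system} and $\Lambda$, with the following property. If a controller stabilises a network with eigenvalues in $\Lambda$, with strong $\Hinf$-norm at most $\gamma$, then $\|\bR\|\le c_0(1+\gamma)$.
\end{lemma}

\begin{proof}
Assumption~\ref{asm:regular} says that $\begin{bmatrix}M_\lambda E&B_\lambda\end{bmatrix}$ has full row rank and $\left[\begin{smallmatrix}M_\lambda\\C_\lambda\end{smallmatrix}\right]$ has full column rank on $\Gamma\times\Lambda$. By compactness their pseudo-inverses are bounded. So at each point of $\Gamma$ there are block diagonal matrices $L_1,\dots,L_4$, with uniformly bounded norms, such that
\[
\bM\mathbf EL_1+\mathbf BL_2=I,\qquad L_3\bM+L_4\mathbf C=I.
\]
By Lemma~\ref{lem:response},
\[
\bR=\mathbf EL_1+\bR\mathbf BL_2,\qquad \bR\mathbf B=L_3\mathbf B+L_4(\mathbf T-\mathbf D).
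\]
This gives the bound on the boundary of $\Cp$. The maximum principle extends it to $\Cp$.
\end{proof}

\section{Relation between the network optimum and the robust strong $\Hinf$-norm}
\label{sec:relation}

Let $\bS=I-\bR\bM$, and denote the blocks of $\bR$ and $\bS$ by $R_{lk}$ and $S_{lk}$. As $\bM$ is block diagonal,
\begin{equation}
\label{eq:blocks}
M_{\lambda_k}R_{kk}=I,\qquad S_{kk}=I-R_{kk}M_{\lambda_k},\qquad S_{kk}E=0.
\end{equation}
One can view $R_{kk}$ as the response of mode $k$ to an effective controller, formed by the actual controller and all other modes. The graph of this effective controller is the range of $R_{kk}$, which is also the kernel of $S_{kk}$. Modes $k$ and $l$ thus have the same effective controller exactly when $S_{ll}R_{kk}=0$. For non-empty $\cI,\cJ\subset\{1,\dots,N\}$ define
\[
S_\cI=\frac1{|\cI|}\sum_{l\in\cI}S_{ll},\qquad R_\cJ=\frac1{|\cJ|}\sum_{k\in\cJ}R_{kk}.
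\]
Section~\ref{subsec:preliminary} counts the graphs of controllers with few links. Section~\ref{subsec:modes} shows that $S_\cI R_\cJ$ is small for all of them. Section~\ref{subsec:controller} turns such an estimate into a controller for \eqref{eq:system}, and Section~\ref{subsec:main} combines these results.

\subsection{Preliminary results}
\label{subsec:preliminary}

The distance between two subspaces is the norm of the difference of their orthogonal projections. Let $\mathfrak K_{N,p}$ be the set of all subspaces $\cK(s)$, where $s\in\Cp$ and $\cK$ is the graph of a controller with at most $p$ links.

\begin{lemma}
\label{lem:net}
Let $N\ge2$ and $N\le p\le N^2$. There are at most $e^{c_1p\log N}$ subspaces of dimension $N\nu$ such that each element of $\mathfrak K_{N,p}$ is within distance $1/N$ of one of them. The constant $c_1$ depends only on $m$.
\end{lemma}

\begin{proof}
By adding or deleting isolated internal vertices we may assume that $\Phi$ has order $m_0=N(n_u+n_y)+2p\le(m+2)N^2$, with the input and output vertices listed first. There are at most $m_0^{2p}$ choices for the $p$ positions that may be non-zero. Fix one, and regard the entries in these positions as a variable $\phi\in\mathbb{C}^p$ with $\det(I-\Phi)\ne0$.

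The corresponding graph is the range of a matrix $G(\phi)$ of the form \eqref{eq:G}, in which $X=\det(I-\Phi)I$ and $Y$ is a block of the adjugate of $I-\Phi$. Its orthogonal projection is $G(G^HG)^{-1}G^H$. The real and imaginary parts of the entries of this projection lie in $[-1,1]$ and have the form $f_i/f_0$. Here $f_0=\det G^HG>0$, and all $f_i$ are real polynomials in $2p$ variables of degree at most $2m_0mN$.

Let $\eta=1/(2mN^2)$ and consider the polynomials $f_i-k\eta f_0$ for all integers $|k|\le1/\eta$. If they have the same signs at two values of $\phi$, then the entries of the two projections differ by at most $\sqrt2\eta$, so the distance is at most $1/N$. Now $r$ real polynomials of degree at most $\Delta$ in $v$ variables, with $r\ge v\ge2$, take at most $(50\Delta r/v)^v$ sign patterns in $\{-,0,+\}^r$ \cite[Theorem~6.2.1]{Matousek2002}. In our case $v=2p$, and $r$ and $\Delta$ are $O(N^4)$. Selecting one $\phi$ for each choice of positions and each sign pattern gives $e^{O(p\log N)}$ subspaces.

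For a given controller, $\cK(s)$ is the range of some $G(\phi)$ for all but finitely many $s$. The remaining $s$ are covered as well, since $\cK(s)$ is continuous and a finite union of closed balls is closed.
\end{proof}

\subsection{Link between the modes of a random network}
\label{subsec:modes}

This subsection deals with constant matrices. Let $\bM=\diag(M_1,\dots,M_N)$, where the $M_k\in\mathbb{C}^{\nu\times m}$ are arbitrary with $\|M_k\|\le1$. Let $\cK\subset\mathbb{C}^N\otimes\mathbb{C}^m$ be a subspace of dimension $N\nu$. For $V\in O(N)$ let $\bR=\bR(V)$ be the right inverse of $\bM$ with range $(V\otimes I)\cK$, if it exists. Note that $\|\bR\|\ge1$. Define $\bS$, $S_\cI$ and $R_\cJ$ as above.

\begin{lemma}
\label{lem:volume}
Fix $\bM$, $\cK$, $\cI$, $\cJ$, unit vectors $a\in\mathbb{C}^m$ and $b\in\mathbb{C}^\nu$, and numbers $\rho,t\ge1$. Put $q=\sqrt{|\cI||\cJ|}$. The set of $V\in O(N)$ for which $\bR$ exists, $\|\bR\|<\rho$ and
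\begin{equation}
\label{eq:bad}
\Re\big(a^HS_\cI R_\cJ b\big)\ge16\sqrt m\,\rho^2\,t/q
\end{equation}
has Haar measure at most $e^{-t^2}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the open set on which $\bR$ exists and $\|\bR\|<\rho$. On $\Omega$ the function $\bR$ is smooth and $\|\bS\|\le2\rho$. We construct an injective map $\Omega\to O(N)$ that expands volume by a factor of at least $e^{t^2}$ wherever \eqref{eq:bad} holds.

\emph{Step 1: a vector field.} Let $V,V'\in\Omega$ and mark the quantities at $V'$ with a prime. The matrix $\bS'$ vanishes on the range of $\bR'$, which is the range of $(V'V^T\otimes I)\bR$. Also $\bS'\bR=\bR-\bR'$. Therefore
\begin{equation}
\label{eq:difference}
\bR'-\bR=\bS'\big((V'V^T-I)\otimes I\big)\bR.
\end{equation}
Define $Z(V)\in\mathbb{R}^{N\times N}$ by $Z_{lk}=\Re(a^HR_{lk}b)$ for $(l,k)\in\cI\times\cJ$ and $Z_{lk}=0$ otherwise. Put $F=Z-Z^T$ and $\kappa=4\sqrt m\rho^2$. Then $\|F\|\le2\rho\le\kappa$, and \eqref{eq:difference} gives
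\begin{equation}
\label{eq:lipschitz}
\|F(V')-F(V)\|_F\le\kappa\|V'-V\|_F\qquad(V,V'\in\Omega),
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

\emph{Step 2: its divergence.} Equip the real skew-symmetric matrices with the Frobenius inner product. On this space define
\[
\mathcal DW=\frac{d}{dr}F(e^{rW}V)\Big|_{r=0}.
\]
The operator $\mathcal D$ has norm at most $\kappa$ by \eqref{eq:lipschitz}. Its rank is at most $q^2$, because $Z$ has only $q^2$ entries that can be non-zero.

By \eqref{eq:difference}, the derivative of $\bR$ in the direction $W$ is $\bS(W\otimes I)\bR$. For $W=W^{lk}:=e_le_k^T-e_ke_l^T$, the $(l,k)$ block of this derivative is $S_{ll}R_{kk}-S_{lk}R_{lk}$. Since $\tr\mathcal D=\sum_{l<k}(\mathcal DW^{lk})_{lk}$ and $W^{kl}=-W^{lk}$, we obtain
\[
\tr\mathcal D=\Re\sum_{l\in\cI,\,k\in\cJ}a^H\big(S_{ll}R_{kk}-S_{lk}R_{lk}\big)b,
\]
where the terms with $l=k$ vanish. We have $\sum_k\|a^HS_{lk}\|^2\le4\rho^2$ for each $l$, and $\sum_l\|R_{lk}b\|^2\le\rho^2$ for each $k$. The Cauchy--Schwarz inequality gives
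\[
\tr\mathcal D\ge q^2\,\Re\big(a^HS_\cI R_\cJ b\big)-2\rho^2q.
\]
Thus \eqref{eq:bad} implies $\tr\mathcal D\ge3t\kappa q$. As $\tr\mathcal D\le\kappa q^2$, the set in the lemma is empty if $t>q/2$. From now on let $t\le q/2$.

\emph{Step 3: change of variables.} Put $\eta=t/(\kappa q)$, so that $\eta\kappa\le1/2$, and define $\Psi(V)=e^{\eta F(V)}V$. The exponential is $1$-Lipschitz on skew-symmetric matrices. Hence \eqref{eq:lipschitz} gives $\|\Psi(V')-\Psi(V)\|_F\ge\frac12\|V'-V\|_F$, and $\Psi$ is injective on $\Omega$. Its derivative maps the tangent vector $WV$ to $e^{\eta F}(W+\eta\mathcal E\mathcal DW)V$, where
\[
\mathcal EW=\int_0^1e^{-r\eta F}We^{r\eta F}\,dr,\qquad\|\mathcal E\|\le1,\qquad\|\mathcal E-I\|\le\eta\|F\|\le\eta\kappa.
\]
The Jacobian of $\Psi$ is therefore $J=|\det(I+\eta\mathcal E\mathcal D)|$. The operator $\eta\mathcal E\mathcal D$ has at most $q^2$ non-zero eigenvalues, each of modulus at most $\eta\kappa$. Using $\log|1+\sigma|\ge\Re\sigma-|\sigma|^2$ for $|\sigma|\le1/2$, and then the rank bound once more, we find
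\[
\log J\ge\eta\tr(\mathcal E\mathcal D)-q^2\eta^2\kappa^2\ge\eta\tr\mathcal D-2q^2\eta^2\kappa^2.
\]
Where \eqref{eq:bad} holds, the right-hand side is at least $3t^2-2t^2=t^2$. The Haar measure is the normalised Riemannian volume and $\Psi$ is injective, so $\int_\Omega J\,dV\le1$. The lemma follows.
\end{proof}

The probability in Lemma~\ref{lem:volume} is small enough to treat all plants and all controllers with few links simultaneously.

\begin{proposition}
\label{prop:uniform}
Let $N\ge2$ and $N\le p\le N^2$. There is a set $\mathcal U_{N,p}\subset O(N)$ of Haar measure at least $1-e^{-N}$, depending only on $N,p,n,n_u,n_y$, with the following property. Let $U\in\mathcal U_{N,p}$, let $\bM$ be as above, let $\cK\in\mathfrak K_{N,p}$, and suppose that $\bR=\bR(U^T)$ exists. Then for all $\cI$ and $\cJ$,
\begin{equation}
\label{eq:uniform}
\|S_\cI R_\cJ\|\le c_2\,\|\bR\|^3\sqrt{\frac{p\log N}{|\cI||\cJ|}},
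\end{equation}
where $c_2$ depends only on $m$.
\end{proposition}

\begin{proof}
The admissible matrices $\bM$ form the unit ball of a real normed space of dimension at most $2m^2N$. This ball contains a $1/N$-net with at most $(3N)^{2m^2N}$ elements. Apply Lemma~\ref{lem:volume} to every combination of
\begin{itemize}
\item a matrix $\bM'$ in this net and a subspace $\cK'$ from Lemma~\ref{lem:net};
\item index sets $\cI,\cJ$ and an integer $\rho\in\{1,\dots,N\}$;
\item a coordinate vector $b$, and a coordinate vector $a$ multiplied by $\pm1$ or $\pm\jmath$.
\end{itemize}
As $p\ge N$, there are at most $e^{c'p\log N}$ combinations, where $c'$ depends only on $m$. Take $t^2=c'p\log N+N$. Let $\mathcal U_{N,p}$ be the set of $U$ for which $U^T$ lies in none of the exceptional sets. Its measure is at least $1-e^{-N}$.

Now let $U$, $\bM$ and $\cK$ be as in the statement, and put $r=\|\bR\|$. The square root in \eqref{eq:uniform} is at least $1/N$. If $r>N/4$, then $\|S_\cI R_\cJ\|\le2r^2\le8r^3/N$ and we are done.

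Otherwise choose $\bM'$ and $\cK'$ within distance $1/N$ of $\bM$ and $\cK$. Let $\Pi$ be the orthogonal projection onto $(U^T\otimes I)\cK'$. Then $\|\Pi\bR-\bR\|\le r/N$ and $\|\bM'\Pi\bR-I\|\le2r/N\le1/2$. Hence
\[
\bR'=\Pi\bR(\bM'\Pi\bR)^{-1}
\]
is the right inverse of $\bM'$ with range $(U^T\otimes I)\cK'$. It satisfies $\|\bR'\|\le2r$, $\|\bR'-\bR\|\le5r^2/N$ and $\|\bS'-\bS\|\le6r^2/N$. Consequently
\[
\|S'_\cI R'_\cJ-S_\cI R_\cJ\|\le22r^3/N.
\]
Take $\rho=\lfloor2r\rfloor+1\le3r\le N$. By the definition of $\mathcal U_{N,p}$, the real and imaginary parts of all entries of $S'_\cI R'_\cJ$ have modulus at most $144\sqrt m\,r^2t/\sqrt{|\cI||\cJ|}$. These two estimates give \eqref{eq:uniform}.
\end{proof}

\subsection{Link between averaged responses and a single controller}
\label{subsec:controller}

We return to functions of $s$. The next lemma says that approximate responses with almost the same range are close to the exact responses of one rational controller.

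\begin{lemma}
\label{lem:controller}
Let $\lambda_0\in\Lambda$, $\rho\ge1$ and $\eta>0$ with $\rho^3\eta\le1/22$. For each $\lambda\in\Lambda$ let $Q_\lambda\in\cA$ be an $m\times\nu$ matrix with $\|Q_\lambda\|\le\rho$. Put $S_0=I-Q_{\lambda_0}M_{\lambda_0}$ and suppose that, for all $\lambda\in\Lambda$,
\begin{equation}
\label{eq:approximate}
\|M_\lambda Q_\lambda-I\|\le\rho\eta,\qquad\|S_0E\|\le\rho\eta,\qquad\|S_0Q_\lambda\|\le\rho^3\eta.
\end{equation}
Then there is a controller that stabilises \eqref{eq:system} for all $\lambda\in\Lambda$ and whose responses $R_\lambda$ satisfy $\|R_\lambda-Q_\lambda\|\le54\rho^4\eta$.
\end{lemma}

\begin{proof}
We first replace $Q_{\lambda_0}$ by a rational matrix whose range contains that of $E$. Approximate $Q_{\lambda_0}$ and $M_{\lambda_0}E$ by $\hat Q$ and $H$ in $\RH$, so closely that
\[
\|\hat Q-Q_{\lambda_0}\|\le\eta,\qquad\|\hat QH-E\|\le2\rho\eta.
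\]
Then $H^+=(E^T\hat QH)^{-1}E^T\hat Q$ belongs to $\RH$, is a left inverse of $H$, and has norm at most $4\rho$. The matrix
\[
Q=\hat Q+(E-\hat QH)H^+\in\RH
\]
satisfies $QH=E$ and $\|Q-Q_{\lambda_0}\|\le9\rho^2\eta$.

Put $Q'_\lambda=QM_{\lambda_0}Q_\lambda$. From \eqref{eq:approximate},
\begin{equation}
\label{eq:prime}
\|Q'_\lambda-Q_\lambda\|\le10\rho^3\eta,\qquad\|M_\lambda Q'_\lambda-I\|\le11\rho^3\eta\le\tfrac12.
\end{equation}
Since $M_\lambda Q'_\lambda=(M_\lambda Q)(M_{\lambda_0}Q_\lambda)$, both square factors are invertible at every point of $\Cp$.

The scalar functions in $\RH$ form a principal ideal domain \cite{Vidyasagar1985}. So the left invertible matrix $H$ can be completed to a unimodular matrix $\begin{bmatrix}H&H'\end{bmatrix}$. In $Q\begin{bmatrix}H&H'\end{bmatrix}=\begin{bmatrix}E&QH'\end{bmatrix}$, clear the first $n$ rows of $QH'$ by column operations. The result is a matrix $G$ of the form \eqref{eq:G} that equals $Q$ times a unimodular matrix. Thus $M_\lambda G$ is invertible on $\Cp$ for all $\lambda\in\Lambda$. In particular, $Y$ and $X$ are right coprime and $X(\infty)$ is invertible.

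By Lemma~\ref{lem:response}, $K=YX^{-1}$ is stabilising for all $\lambda\in\Lambda$. Its graph is the range of $Q'_\lambda$, so $R_\lambda=Q'_\lambda(M_\lambda Q'_\lambda)^{-1}$. By \eqref{eq:prime}, $\|R_\lambda-Q'_\lambda\|\le2\rho\cdot22\rho^3\eta$, and the claimed bound follows.
\end{proof}

\subsection{Main theoretical result}
\label{subsec:main}

For $h,\beta>0$ we say that $\lambda_1,\dots,\lambda_N$ \emph{$(h,\beta)$-fill} $\Lambda$ if, for every $\lambda\in\Lambda$, the set
\[
\cJ(\lambda)=\{k:|\lambda_k-\lambda|\le h\}
\]
has at least $\beta N$ elements.

\begin{theorem}
\label{thm:finite}
Let Assumption~\ref{asm:regular} hold. There is a constant $c$, depending only on \eqref{eq:system} and $\Lambda$, with the following property. Let $N\ge2$ and $N\le p\le N^2$. Let $P$ be given by \eqref{eq:P}, where $U$ belongs to the set $\mathcal U_{N,p}$ of Proposition~\ref{prop:uniform} and $\lambda_1,\dots,\lambda_N\in\Lambda$ $(h,\beta)$-fill $\Lambda$. Put
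\[
\epsilon=h+\frac{\sqrt{p\log N}}{\beta N}.
\]
Suppose that a controller with at most $p$ links stabilises the network with strong $\Hinf$-norm at most $\gamma$, and that $c(1+\gamma)^3\epsilon\le1$. Then a single controller $K$ stabilises \eqref{eq:system} for all $\lambda\in\Lambda$ and achieves
\[
\max_{\lambda\in\Lambda}|||T(\cdot;\lambda,K)|||_{\Hinf}\le\gamma+c(1+\gamma)^4\epsilon.
\]
\end{theorem}

\begin{proof}
In this proof the constants implied by $O(\cdot)$ depend only on \eqref{eq:system} and $\Lambda$. Let $\bR$ be the response of the network. By Lemma~\ref{lem:bound}, $\|\bR\|\le\rho:=c_0(1+\gamma)$. Define $Q_\lambda=R_{\cJ(\lambda)}\in\cA$, so that $\|Q_\lambda\|\le\rho$. Fix $\lambda_0\in\Lambda$, and put $\cI=\cJ(\lambda_0)$ and $S_0=I-Q_{\lambda_0}M_{\lambda_0}$.

Since $M_\lambda$ is Lipschitz in $\lambda$, averaging \eqref{eq:blocks} gives
\[
\|M_\lambda Q_\lambda-I\|=O(\rho h),\qquad\|S_0-S_\cI\|=O(\rho h),\qquad S_\cI E=0.
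\]
Proposition~\ref{prop:uniform} applies at every $s\in\Cp$, with the same $U$, and gives
\[
\|S_\cI Q_\lambda\|\le c_2\rho^3\frac{\sqrt{p\log N}}{\beta N}.
\]
Hence \eqref{eq:approximate} holds with $\eta=O(\epsilon)$. If $c$ is large enough, the condition $c(1+\gamma)^3\epsilon\le1$ ensures $\rho^3\eta\le1/22$. Lemma~\ref{lem:controller} then provides a controller that is stabilising on $\Lambda$, with $\|R_\lambda-Q_\lambda\|=O(\rho^4\epsilon)$.

By Property~\ref{prop:strong}, $\|\mathbf T\|\le\gamma$ at every point of $\Gamma$. The same bound holds for the diagonal blocks $D_{\lambda_k}+C_{\lambda_k}R_{kk}B_{\lambda_k}$ of $\mathbf T$. Averaging over $k\in\cJ(\lambda)$ yields
\[
\max_\Gamma\|D_\lambda+C_\lambda Q_\lambda B_\lambda\|\le\gamma+O(\rho h).
\]
Replacing $Q_\lambda$ by $R_\lambda$ adds $O(\rho^4\epsilon)$. Property~\ref{prop:strong} completes the proof.
\end{proof}

\begin{theorem}
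\label{thm:limit}
Let Assumption~\ref{asm:regular} hold. The following statements are valid in $[0,\infty]$.
\begin{enumerate}
\item Let $P_N$ be given by \eqref{eq:P} with Haar distributed $U$. Let its eigenvalues lie in $\Lambda$, and let their empirical distribution converge weakly to a measure with support $\Lambda$. If $n_un_yN\le p_N=o(N^2/\log N)$, then almost surely
\[
\lim_{N\to\infty}\gamma_{p_N}(P_N)=\lim_{N\to\infty}\gdec(P_N)=\grob.
\]
\item With $P$ ranging over the real symmetric matrices of all sizes with spectrum in $\Lambda$,
\[
\sup_P\gdec(P)=\grob.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By the Borel--Cantelli lemma, almost surely $U\in\mathcal U_{N,p_N}$ for all large $N$. Let $0\le\gamma<\grob$. Choose $h>0$ such that
\[
2hc(1+\gamma)^3\le1,\qquad\gamma+2hc(1+\gamma)^4<\grob.
\]
Cover $\Lambda$ by finitely many open intervals of radius $h/2$ with centres in $\Lambda$. Each has positive limiting measure. So there is a $\beta>0$ such that the eigenvalues $(h,\beta)$-fill $\Lambda$ for all large $N$. For large $N$ we also have $\epsilon\le2h$.

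If a controller with at most $p_N$ links achieved the level $\gamma$, Theorem~\ref{thm:finite} would contradict the definition of $\grob$. Therefore $\gamma\le\gamma_{p_N}(P_N)\le\gdec(P_N)\le\grob$ for all large $N$. This proves the first statement. Every compact $\Lambda$ admits eigenvalues as in that statement, so the second one follows from \eqref{eq:trivial}.
\end{proof}

In particular, the networks with spectrum in $\Lambda$ have decentralised controllers with a common performance bound if and only if the systems \eqref{eq:system}, $\lambda\in\Lambda$, are simultaneously stabilisable. For evenly spread eigenvalues we also obtain a rate.

\begin{corollary}
\label{cor:rate}
Let Assumption~\ref{asm:regular} hold, $N\ge3$, $n_un_yN\le p\le N^2$ and $U\in\mathcal U_{N,p}$. Suppose that the eigenvalues lie in $\Lambda$ and $(h,\beta_0h)$-fill $\Lambda$ whenever $N^{-1/4}\le h\le1$. Then
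\[
\begin{aligned}
0\le\grob-\gamma_p(P)&\le c_3\Big(\frac{p\log N}{N^2}\Big)^{1/4}&&\text{if }\grob<\infty,\\
1+\gamma_p(P)&\ge\frac1{c_3}\Big(\frac{N^2}{p\log N}\Big)^{1/12}&&\text{if }\grob=\infty,
\end{aligned}
\]
where $c_3$ depends only on \eqref{eq:system}, $\Lambda$ and $\beta_0$.
\end{corollary}

\begin{proof}
Put $h=(p\log N/N^2)^{1/4}\ge N^{-1/4}$. If $h$ exceeds a fixed positive constant, both claims hold for large $c_3$. So let $h$ be small, and take $\beta=\beta_0h$, which gives $\epsilon=(1+1/\beta_0)h$. If $\grob<\infty$, apply Theorem~\ref{thm:finite} and let $\gamma$ decrease to $\gamma_p(P)\le\grob$. If $\grob=\infty$, the same theorem shows that $c(1+\gamma)^3\epsilon>1$ for every achievable level $\gamma$.
\end{proof}

\section{Generalisations}
\label{sec:generalisations}

\subsection{Several parameters and matrix-valued uncertainties}

The proofs use only two facts about the parameter: its range is compact, and the coefficients are Lipschitz functions of it. They therefore apply to any compact $\Lambda\subset\mathbb{R}^d$, with intervals replaced by balls. The network then has $d$ commuting symmetric coupling matrices, with common eigenvector matrix $U$ and joint eigenvalues $\lambda_1,\dots,\lambda_N\in\Lambda$.

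In particular, $\Lambda$ may be a product of Frobenius norm balls, which is the uncertainty set of \cite{Appeltans2019}. Under Assumption~\ref{asm:regular}, the optimal robust strong $\Hinf$-norm of \eqref{eq:system} for such an uncertainty set is thus the limit of the decentralised optima of networks without uncertainty.

\subsection{Gaussian coupling matrices}

By the compactness of $\Gamma$, Assumption~\ref{asm:regular} remains valid on a compact neighbourhood of $\Lambda$. The proof of Theorem~\ref{thm:finite} is unchanged if the eigenvalues lie in this neighbourhood and fill $\Lambda$. Moreover, by Lemma~\ref{lem:response} and Property~\ref{prop:strong}, a controller that is stabilising on $\Lambda$ is also stabilising near $\Lambda$, and its performance is continuous in $\lambda$. So in the first part of Theorem~\ref{thm:limit}, instead of requiring the eigenvalues to lie in $\Lambda$, it suffices that their largest distance to $\Lambda$ tends to zero.

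This covers the Gaussian orthogonal ensemble, scaled so that its limiting spectrum is $\Lambda=[-b,b]$. Its eigenvector matrix can be taken Haar distributed, its eigenvalue distribution converges almost surely to the semicircle law, and its extreme eigenvalues converge almost surely to $\pm b$ \cite{Anderson2010}.

\subsection{Independent delay perturbations}

So far the infinitesimal delay perturbations were common to all nodes. Suppose instead that each node has its own, and that $D_{11}$, $D_{12}$ and $D_{21}$ do not depend on $\lambda$. The strong $\Hinf$-norm of a network can only increase, so our lower bounds remain valid. For identical local controllers the norm does not change, because the asymptotic transfer function is block diagonal and each block $D_{11}+D_{12}K(\infty)D_{21}$ involves the delays of one node only. Hence \eqref{eq:trivial}, Theorem~\ref{thm:limit} and Corollary~\ref{cor:rate} hold for this definition too.

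\section{Examples}
\label{sec:examples}

\begin{example}
We return to Example~\ref{ex:ring}. For $N\ge12$ the eigenvalues $\cos(2\pi k/N)$ of the ring satisfy the hypothesis of Corollary~\ref{cor:rate} with $\beta_0=1/(2\pi)$. On a ring of even length the decentralised optimum is bounded. On a random network with the same eigenvalues, with probability at least $1-e^{-N}$,
\[
1+\gdec(P)\ge c_3^{-1}(N/\log N)^{1/12}.
\]
So a condition on the eigenvectors cannot be omitted from Theorem~\ref{thm:finite}.
\end{example}

\begin{example}
Consider coupled integrators with an input delay $\tau>0$:
\begin{equation}
\label{eq:integrators}
\dot x_i(t)=\sum_{j=1}^NP_{ij}x_j(t)+u_i(t-\tau)+w_{1,i}(t),\qquad y_i=x_i+w_{2,i},\qquad z_i=(x_i,u_i),
\end{equation}
with $\Lambda=[-b,b]$. Assumption~\ref{asm:regular} holds. For each fixed $\lambda$ the mode has a stabilising rational controller \cite{Kamen1985}, and by compactness finitely many such controllers cover $\Lambda$ with a common performance bound. Assigning them to the modes gives a controller with at most $N^2$ links whose performance is bounded independently of $N$ and $P$. This works for every $\tau$.

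With $o(N^2/\log N)$ links there is a finite delay margin. Let $I_1$ be the modified Bessel function, and let $v(\theta)$ be the norm on $L^2(0,\theta)$ of the causal convolution with $I_1(t)/t$. The function $v$ is continuous and non-decreasing, with $v(0+)=0$. The kernel is at least $1/2$ and integration on $L^2(0,\theta)$ has norm $2\theta/\pi$, so $v(\theta)\ge\theta/\pi$. Hence
\[
\theta^\star:=\min\{\theta:v(\theta)=1\}\in(0,\pi].
\]
\end{example}

\begin{proposition}
\label{prop:margin}
Consider \eqref{eq:integrators}, with $P_N$ and $p_N$ as in Theorem~\ref{thm:limit}. Almost surely, $\gamma_{p_N}(P_N)$ has a finite limit if $b\tau<\theta^\star$ and tends to infinity if $b\tau\ge\theta^\star$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:limit} we must show that $\grob<\infty$ if and only if $v(b\tau)<1$. By Lemma~\ref{lem:response}, $K=Y/X$ is stabilising on $\Lambda$ if and only if
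\begin{equation}
\label{eq:characteristic}
\frac{(s-\lambda)X-e^{-s\tau}Y}{s+1}\ne0\qquad\text{on }\Cp\times[-b,b].
\end{equation}
The function $\varphi(s)=(s-\sqrt{s^2-b^2})/b$ maps the complement of $[-b,b]$ in the Riemann sphere conformally onto the unit disc. It satisfies $2s\varphi/b=1+\varphi^2$, and it is the Laplace transform of $k(t)=I_1(bt)/t$. Let $k_0$ be a real smooth function with compact support in $[0,\infty)$ that equals $k$ on $[0,\tau+1]$. Let $\psi_0$ be its Laplace transform. By Sarason's theorem \cite{Sarason1967}, the distance from $\psi_0$ to $e^{-s\tau}\Hinf$ is the norm of the causal convolution with $k_0$ on $L^2(0,\tau)$. After rescaling time this reads
\begin{equation}
\label{eq:sarason}
\inf_{g\in\Hinf}\|\psi_0+e^{-s\tau}g\|_{\Hinf}=v(b\tau).
\end{equation}

Suppose that \eqref{eq:characteristic} holds. Then $s-e^{-s\tau}K(s)$ avoids $[-b,b]$ and tends to $\infty$ with $s$. So $\psi=\varphi(s-e^{-s\tau}K)$ belongs to $\cA$ and $\|\psi\|<1$. For large $\Re s$, both $e^{s\tau}(\psi-\varphi)$ and $e^{s\tau}(\varphi-\psi_0)$ are bounded. On the remaining vertical strip $e^{s\tau}(\psi-\psi_0)$ is bounded as well. Thus it belongs to $\Hinf$, and \eqref{eq:sarason} gives $v(b\tau)<1$.

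Conversely, let $v(b\tau)<1$. Choose $g_1\in\Hinf$ such that $\psi_1=\psi_0+e^{-s\tau}g_1$ has norm less than one. By symmetrisation we may take $g_1$ real on the real axis. For $\eta>0$ put
\[
g(s)=\frac{e^{-\eta\tau}g_1(s+\eta)}{(1+\eta s)^3},\qquad
\psi=\psi_0+e^{-s\tau}g=\frac{\psi_1(s+\eta)}{(1+\eta s)^3}+\Big(\psi_0(s)-\frac{\psi_0(s+\eta)}{(1+\eta s)^3}\Big).
\]
The last bracket tends to zero uniformly as $\eta\to0$, because $\psi_0\in\cA$ vanishes at $\infty$. Fix $\eta$ such that $\|\psi\|<1$, and define
\[
X=2(s+1)\psi/b,\qquad Y=e^{s\tau}(s+1)\big(2s\psi/b-1-\psi^2\big).
\]
Both belong to $\cA$. Indeed, $g=O(|s|^{-3})$ and $s\psi_0\to b/2$ at $\infty$. Furthermore, $2s\psi_0/b-1-\psi_0^2$ is the Laplace transform of $2k_0'/b-k_0*k_0$, which is smooth, has compact support and vanishes on $[0,\tau+1]$.

For this pair the expression in \eqref{eq:characteristic} equals $1-2\lambda\psi/b+\psi^2$. Its modulus is at least $(1-\|\psi\|)^2$, because the roots of this quadratic in $\psi$ lie on the unit circle. Sufficiently close approximations of $X$ and $Y$ in $\RH$ still satisfy \eqref{eq:characteristic}. They are then coprime, with $X(\infty)\ne0$. Hence $\grob<\infty$.
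\end{proof}

For $b\tau\ge\theta^\star$, a bounded performance is possible with $N^2$ links but not with $o(N^2/\log N)$. The number of links in Theorem~\ref{thm:limit} is therefore sharp up to the logarithm.

\section{Conclusion}
\label{sec:conclusion}

Minimising the robust strong $\Hinf$-norm of one subsystem was proposed in \cite{Appeltans2019} as a scalable way to design network controllers. We have shown, under Assumption~\ref{asm:regular}, that the resulting value is also a fundamental limit. It is the exact worst case of the decentralised optimum over all symmetric networks with spectrum in the given set. For large networks with random eigenvectors whose eigenvalues fill this set, it cannot be improved asymptotically by individual tuning or by any architecture with $o(N^2/\log N)$ links.

The results concern linear time-invariant controllers and exactly known subsystems, and they do not bound the order of the controller. We have not determined the worst case over graphs with non-negative weights, where Example~\ref{ex:ring} shows that individual tuning can help. The case of additional parametric uncertainty in the subsystems also remains open, because the effective controller in our proof would then depend on that uncertainty.

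\end{document}
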